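\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,algorithm,float}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{conjecture}[theorem]{Conjecture}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\sat}{\mathrm{sat}}
\newcommand{\cost}{\mathrm{cost}}
\newcommand{\cut}{\mathrm{cut}}
\newcommand{\negocc}{\mathrm{neg}}
\newcommand{\Bin}{\mathrm{Bin}}
\newcommand{\Poi}{\mathrm{Poi}}
\newcommand{\one}{\mathbf{1}}

\title{Learning-Augmented MAX-SAT With Nearly Perfect Advice}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
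\maketitle

\begin{abstract}
A learning-augmented algorithm for MAX-SAT receives advice about an optimal assignment. Subset advice reveals each variable with probability $\epsilon$, and label advice reports each variable correctly with probability $(1+\epsilon)/2$. Attias, Gao and Reyzin showed that subset advice raises an approximation ratio $\alpha$ to $\alpha+(1-\alpha)\epsilon$, so that the distance to ratio $1$ is linear in $q=1-\epsilon$. We ask how fast this distance, which we call the loss, can really vanish as the advice approaches perfection.

For subset advice, the answer is quadratic. We achieve loss $O(q^2\log^2(1/q))$ for MAX-SAT with clauses of arbitrary width, and $O(q^2)$ for MAX-$k$-SAT. Under randomized Gap-ETH, a loss of $\Omega(q^2)$ is unavoidable for every $\epsilon<1$, already for MAX-$2$-SAT and MAX-CUT. Label advice behaves differently. Under the same hypothesis, the optimal loss for MAX-SAT is $\Theta(q)$. For MAX-$k$-SAT, a greedy local search has loss $O(q^{3/2})$, and no polynomial-time algorithm has loss $o(q^{5/3})$. In particular, the two advice models differ in the approximation ratios that they allow, for every $k\ge2$.
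\end{abstract}

\section{Introduction}

In MAX-SAT we are given a formula in conjunctive normal form (CNF), and we seek an assignment that satisfies as many clauses as possible. Linear and semidefinite programming give constant-factor approximations \cite{GW94,LLZ02,ABZ05}. On the other hand, unless $\mathrm{P}=\mathrm{NP}$, every polynomial-time algorithm gives up a constant fraction of the optimum on some instances, even if no clause has more than two literals \cite{Has01}.

Learning-augmented algorithms \cite{MV22} get around such barriers by using a prediction of the solution. Ghoshal, Makarychev and Makarychev \cite{GMM25}, and independently Cohen-Addad, d'Orsi, Gupta, Lee and Panigrahi \cite{CdG+24}, proposed two models of prediction for constraint satisfaction. In one, an optimal assignment is given with random erasures. In the other, it is given with random errors. Both have a parameter $\epsilon$ that runs from no information at $\epsilon=0$ to a full solution at $\epsilon=1$. Attias, Gao and Reyzin \cite{AGR25} brought these models to satisfiability.

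Most of this work asks what a little advice can do. We look at the other end of the range. Suppose that a predictor is wrong, or silent, on one variable in a thousand. Must we give up about a thousandth of the optimum, or only about a millionth? Does it matter whether the predictor is wrong or silent?

\subsection{Problem Formulation}

Let $\phi$ be a CNF formula with $n$ variables and $m$ clauses. Clauses may be repeated. Each clause is nonempty and mentions a variable at most once. We write $\sat(x)$ for the number of clauses satisfied by $x\in\{0,1\}^n$, and $\OPT=\max_x\sat(x)$, so that $\OPT\ge m/2$. MAX-$k$-SAT is the case in which every clause has at most $k$ literals.

Let $x^*$ be an optimal assignment. The parameter $\epsilon\in(0,1)$ is a fixed rational number known to the algorithm. Throughout,
\[
q=1-\epsilon\qquad\text{and}\qquad\delta=\frac{1-\epsilon}{2}.
\]

\begin{definition}[Subset Advice]
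Each variable joins a set $S$ independently with probability $\epsilon$, and the algorithm receives $S$ and $(x^*_u)_{u\in S}$. Variables in $S$ are \emph{revealed}, and the others are \emph{hidden}.
\end{definition}

\begin{definition}[Label Advice]
The algorithm receives an assignment $\tilde x$, obtained from $x^*$ by flipping each variable independently with probability $\delta$.
\end{definition}

\begin{definition}[Loss]
An algorithm has \emph{loss} at most $\xi$ if, for every instance and every optimal $x^*$, its output $z$ satisfies $\E[\sat(z)]\ge(1-\xi)\OPT$. The expectation is over the advice and the coins of the algorithm. The loss for MAX-CUT on multigraphs is defined in the same way.
\end{definition}

Filling the hidden variables with random bits turns subset advice into label advice with the same $\epsilon$ \cite{GMM25}. Hence hardness for subset advice carries over to label advice.

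\subsection{Our Contributions}

Table~\ref{tab:results} summarizes our results. All hardness results assume the randomized Gap Exponential Time Hypothesis (Gap-ETH), and they hold for every $\epsilon\in(0,1)$.

\begin{table}[H]
\centering
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{|l|l|c|c|c|}
\hline
Advice & Problem & Known loss & Upper bound & Lower bound\\
\hline\hline
Subset & MAX-$k$-SAT & $O(q)$ \cite{AGR25} & $O(q^2)$ [Thm.~\ref{thm:subk}] & $\Omega(q^2)$ [Thm.~\ref{thm:subhard}]\\
Subset & MAX-SAT & $O(q)$ \cite{AGR25} & $O(q^2\log^2\frac1q)$ [Thm.~\ref{thm:sub}] & $\Omega(q^2)$ [Thm.~\ref{thm:subhard}]\\
\hline
Label & MAX-$k$-SAT & $q/2$ & $O(q^{3/2})$ [Thm.~\ref{thm:labk}] & $\Omega(q^{5/3})$ [Thm.~\ref{thm:labhard2}]\\
Label & MAX-SAT & $q/2$ & $q/2$ & $\Omega(q)$ [Thm.~\ref{thm:labhard}]\\
\hline
\end{tabular}
\caption{The loss achievable in polynomial time as $q=1-\epsilon\to0$, for fixed $k\ge2$. The bound $q/2$ comes from returning the label advice unchanged.}
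\label{tab:results}
\end{table}

In Section~\ref{sec:subset}, we show that the exponent of the loss with subset advice is $2$. For bounded width the upper bound is short, since few clauses contain two hidden variables (Section~\ref{sec:subk}). That reason disappears at width about $1/q$. Our main algorithm nevertheless has nearly quadratic loss at every width (Section~\ref{sec:sub}). It spends half of the advice on computing a weight for each variable, and then solves a covering problem greedily, in an order guided by these weights. The lower bound is in Section~\ref{sec:subhard}.

In Section~\ref{sec:label}, we turn to label advice, where the algorithm is not told which variables need repair. For bounded width, steepest ascent with a small charge for each flip has loss $O(q^{3/2})$ (Section~\ref{sec:labk}). For unbounded width, no efficient algorithm improves on the advice itself by more than a constant factor (Section~\ref{sec:labhard}). Finally, we prove a lower bound of $\Omega(q^{5/3})$ for MAX-$2$-SAT (Section~\ref{sec:labhard2}). This gives a formal separation between the two advice models, which was asked for in \cite{AGR25}.

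Thus the exponent is determined in three of the four cases. For bounded width with label advice, we only place it between $3/2$ and $5/3$.

\paragraph{Comparison to prior work}
With subset advice, \cite{AGR25} obtain loss $0.06q$ for MAX-$2$-SAT and $0.204q$ for MAX-SAT. The closest result to our upper bounds is the ratio $\alpha_{RT}+(1-\alpha_{RT}-o(1))(2\epsilon-\epsilon^2)$ of \cite{CdG+24} for MAX-CUT with subset advice, where $\alpha_{RT}\approx0.858$. That loss is already quadratic in $q$. Theorem~\ref{thm:subk} is a simple counterpart of it for clauses, and Theorem~\ref{thm:subhard} shows that both are optimal up to constant factors. With label advice, \cite{GMM25,CdG+24,AGR25} obtain near-optimal solutions when the degrees are large. Theorem~\ref{thm:labk} makes no assumption on the degrees. The hardness results of \cite{GMM25,AGR25} obtain the advice by exhaustive search, and so apply only to small $\epsilon$. We keep their idea of paying for the advice with a small exponential factor, but first encode the instance so that even very accurate advice says little about the original solution.

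\subsection{Related Work}

\paragraph{Learning-Augmented Algorithms}
Antoniadis, Eli\'a\v{s}, Polak and Venzin \cite{AEPV24} study selection problems with adversarial prediction errors. Their ratios degrade linearly with the error, and they prove matching lower bounds under the Unique Games Conjecture. Predictions have also been used for dense instances \cite{BEX24}, for Boolean Max-CSPs in streams \cite{DPV+26}, and for exact exponential algorithms \cite{BDS26}.

\paragraph{Techniques}
We use the LP rounding of Goemans and Williamson \cite{GW94} and the pricing analysis of greedy set cover \cite{Chv79}. Our weights are a form of proportional fairness \cite{KMT98}, and our local search is a variant of GSAT \cite{SLM92}. Spreading a secret bit over many variables to protect it from leakage is the idea behind masking in cryptography \cite{ISW03,DDF14}. Transferring a success probability by means of R\'enyi divergence is also standard there \cite{BLL+15}.

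\section{Quadratic Loss With Subset Advice}\label{sec:subset}

In this section we give algorithms for bounded and unbounded width, and then a lower bound that applies to both.

\subsection{MAX-$k$-SAT With Subset Advice}\label{sec:subk}

We recall a bound from \cite{GW94}. Suppose that variables are set independently at random, and that a clause has $j$ literals whose probabilities of being true add up to $\sigma$. Then the clause is satisfied with probability at least $\beta_j\min(1,\sigma)$, where $\beta_j=1-(1-1/j)^j$.

\begin{theorem}[MAX-$k$-SAT with subset advice]\label{thm:subk}
There is a polynomial-time algorithm for MAX-$k$-SAT with subset advice whose loss is at most $\frac{k-1}{4}q^2$.
\end{theorem}

\begin{proof}
Substitute the advice, and let $|C|$ be the width of a remaining nonempty clause $C$. Maximize $\sum_C\beta_{|C|}\min(1,\sigma_C)$ over fractional assignments by linear programming, and round independently. Since $x^*$ is feasible, the expected value of $\sat(x^*)-\sat(z)$ is at most the sum of $1-\beta_{|C|}$ over the remaining clauses that $x^*$ satisfies. We have $1-\beta_j\le(j-1)/4$ for all $j\ge1$.

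Fix a true literal in a clause satisfied by $x^*$. The clause remains only if this literal is hidden, and then $|C|-1$ counts its other hidden literals. So the clause contributes at most $q\cdot(k-1)q/4$ in expectation.
\end{proof}

For MAX-$2$-SAT, this improves on the loss $0.06q$ as soon as $\epsilon>0.76$.

\subsection{MAX-SAT With Subset Advice}\label{sec:sub}

The difficult clauses are the wide ones with a single true literal. With probability $q$ that literal is hidden, and it is then surrounded by hidden false literals. Rounding such clauses at a constant loss costs $\Theta(q)$.

To do better, we orient the variables so that negative literals are scarce. Up to an error of order $q^2m$, what remains is a covering problem: setting a variable to $1$ has a cost, and it covers some clauses. We solve this problem greedily, giving priority to variables according to weights $p_u$ that play the role of prior probabilities of being $1$.

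Assume $q\le1/4$, and put $\theta=2q$ and $L=\lceil\log_2(1/\theta)\rceil$. For a clause $C$, let $p(C)$ be the sum of $p_u$ over the variables that occur positively in $C$.

\begin{algorithm}[H]
\caption{MAX-SAT with subset advice}\label{alg:sub}
\textbf{Input:} A CNF formula $\phi$ and subset advice on $S$.
\begin{enumerate}
\item Put each element of $S$ into $S_1$ independently with probability $1/(2\epsilon)$. Substitute the advice on $S_1$, delete satisfied and empty clauses, and call the result $\psi$. Negate variables (and their advice) so that each has at least as many positive as negative occurrences in $\psi$.
\item Compute the weights $p_u$ of Lemma~\ref{lem:weights} from $\psi$.
\item Obtain $\psi'$ from $\psi$ by substituting the variables revealed to be $1$. Variables revealed to be $0$ stay in $\psi'$. A \emph{target} is a clause of $\psi'$ with no negative literal and with $p(C)\le2L$. The \emph{cost} $c_u$ is the number of clauses of $\psi'$ whose only negative literal is $\bar x_u$.
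\item Start with $T=\varnothing$. A target is \emph{covered} if it contains a variable of $T$. Let $U_u$ be the current number of uncovered targets that contain $u$. While some unexamined $u$ has $U_u>c_u$:
\begin{itemize}
\item Among these variables, examine the one that minimizes $c_u/(p_uU_u)$, breaking ties by index.
\item If it is hidden, add it to $T$.
\end{itemize}
\item Return the assignment $z$ that follows the advice on $S$, is $1$ on $T$, and is $0$ elsewhere.
\end{enumerate}
\end{algorithm}

\begin{theorem}[MAX-SAT with subset advice]\label{thm:sub}
For $q\le1/4$, Algorithm~\ref{alg:sub} runs in polynomial time and has loss $O(q^2\log^2(1/q))$. The implied constant is absolute, and in particular does not depend on the width of the clauses.
\end{theorem}

For a clause $C$ of $\psi$, let $j_C$ be the number of its literals that are true under $x^*$, and define
\[
K=1+\sum_{C\in\psi}j_C\,e^{j_C/4}.
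\]
Each variable lies in $S_1$ independently with probability $1/2$, so a clause with $j$ true literals survives step~1 with probability at most $2^{-j}$. Since $j\,(e^{1/4}/2)^j\le1$ for all $j\ge0$, we get
\begin{equation}\label{eq:K}
\E[K]\le1+m\le4\,\OPT .
\end{equation}

In the three lemmas below we fix $S_1$, and with it $\psi$ and $K$. The variables of $\psi$ are then hidden independently with probability $\theta$. Let $M$ be the set of variables of $\psi$ with $x^*_u=1$, and let $M_H$ be its hidden part. Let $\negocc(u)$ be the number of negative occurrences of $u$ in $\psi$. By step~1, this is at most the number of occurrences of the true literal of $u$. Therefore
\begin{equation}\label{eq:neg}
\sum_u\negocc(u)\le\sum_{C\in\psi}j_C\le K .
\end{equation}

The first lemma gives weights that add up to little on most clauses, yet are not too small on the unknown set $M$. It is proved in Appendix~\ref{app:subset}.

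\begin{lemma}[Weights]\label{lem:weights}
From $\psi$ alone, one can compute in polynomial time positive weights $p_u$ such that
\[
\sum_{C\in\psi}p(C)\,e^{p(C)}\le9K
\qquad\text{and}\qquad
\sum_{t\in M}\frac{\negocc(t)}{p_t}\le333K .
\]
\end{lemma}

For a set $X$ of variables, let $\cost(X)$ be $\sum_{u\in X}c_u$ plus the number of targets that contain no variable of $X$.

\begin{lemma}[Reduction to covering]\label{lem:reduce}
$\E[\sat(x^*)-\sat(z)]\le\E[\cost(T)-\cost(M_H)]+6\theta^2K$.
\end{lemma}

\begin{proof}
Call a clause of $\psi$ \emph{heavy} if $p(C)>2L$. Since $2Le^{2L}\ge2\theta^{-2}$, Lemma~\ref{lem:weights} shows that at most $5\theta^2K$ clauses are heavy. In each clause $C$ of $\psi$ that $x^*$ satisfies, fix a true literal $\ell_C$. Call $C$ \emph{exceptional} if $\ell_C$ is hidden and $C$ has a hidden negative literal other than $\ell_C$. By \eqref{eq:neg}, the expected number of exceptional clauses is at most $\theta^2K$.

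It suffices to compare $z$ and $x^*$ on $\psi'$, where their sets of ones are $T$ and $M_H$. We claim that each clause contributes no more to $\sat(x^*)-\sat(z)$ than to $\cost(T)-\cost(M_H)$, apart from an extra $1$ if it is heavy or exceptional.
\begin{itemize}
\item A clause with no negative literal is either heavy or a target. A target contributes equally to both differences.
\item Suppose that the only negative literal is $\bar x_u$. Then $z$ violates the clause only if $u\in T$. If $u\in M_H$, then either $x^*$ violates the clause, or $\ell_C$ is a positive literal on a variable of $M_H$. In the second case the clause is exceptional.
\item Suppose that the clause has two or more negative literals, that $z$ violates it, and that $x^*$ satisfies it. Its negative literals are all on variables of $T$, so they are hidden. The literal $\ell_C$ is either one of them or a positive literal on $M_H$. So the clause is exceptional.\qedhere
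\end{itemize}
\end{proof}

\begin{lemma}[Greedy covering]\label{lem:greedy}
$\E[\cost(T)-\cost(M_H)]\le(2+1332L^2)\,\theta^2K$.
\end{lemma}

\begin{proof}
Condition also on $M_H$. This determines $\psi'$, the targets and the costs. The variables outside $M$ are still hidden independently with probability $\theta$, and step~4 asks whether a variable is hidden only when it examines it. So an examined variable outside $M$ joins $T$ with probability $\theta$, whatever happened before.

When $u$ joins $T$, let each newly covered target pay $c_u/U_u<1$. Let each target that is never covered pay $1$. The payments add up to $\cost(T)$. Targets that miss $M_H$ pay at most their contribution to $\cost(M_H)$. Targets with two or more variables in $M_H$ pay at most their number, which we call $B$. It remains to bound, for $t\in M_H$, the payment of the set $\mathcal K_t$ of targets whose only variable in $M_H$ is $t$. Write $m_t=|\mathcal K_t|$.

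Fix $t$. At the start of an iteration, let $R$ be the number of uncovered targets in $\mathcal K_t$, and let $R_u$ be the number of these that contain $u$. Call the iteration \emph{early} if $R>\max(c_t,\theta m_t)$. Whenever this inequality holds, $t$ is unexamined and $U_t\ge R>c_t$. So $t$ is a candidate, and the loop does not stop.

If $t$ is examined in an early iteration, then $\mathcal K_t$ pays at most $c_t$ in that iteration and nothing later. Otherwise, it pays at most $\max(c_t,\theta m_t)$ after the early iterations. In both cases its total payment is at most $c_t+\theta m_t+Y_t$, where $Y_t$ is what it pays in early iterations for variables $u\ne t$. Only variables outside $M$ contribute to $Y_t$.

If $u$ is examined in an early iteration, then the greedy rule gives $c_u/U_u\le p_uc_t/(p_tR)$. Hence
\[
\E[Y_t\mid M_H]\le\theta\,\frac{c_t}{p_t}\;\E\Big[\sum_{\text{early iterations}}\frac{p_uR_u}{R}\;\Big|\;M_H\Big],
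\]
where $u$ denotes the variable examined. Group the early iterations into at most $L$ phases, according to the $i\in\{0,\dots,L-1\}$ with $2^{-i-1}m_t<R\le2^{-i}m_t$. Suppose that a phase starts with $R_0$ uncovered targets in $\mathcal K_t$. No variable is examined twice, and every target has $p(C)\le2L$. So $\sum p_uR_u\le2LR_0$ over the phase, while $R>R_0/2$ throughout. Each phase therefore contributes at most $4L$ to the sum, and $\E[Y_t\mid M_H]\le4L^2\theta c_t/p_t$. As $c_t\le\negocc(t)$,
\[
\E[\cost(T)-\cost(M_H)\mid M_H]\le B+\theta\sum_{t\in M_H}m_t+4L^2\theta\sum_{t\in M_H}\frac{\negocc(t)}{p_t}.
\]

Now average over $M_H$. A clause of $\psi$ becomes a target only if all its true literals are hidden. So $\E[B]\le\theta^2K$ and $\E[\sum_tm_t]\le\theta K$. By Lemma~\ref{lem:weights}, the last sum has expectation at most $333\theta K$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sub}]
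Given $S_1$, Lemmas~\ref{lem:reduce} and~\ref{lem:greedy} bound $\E[\sat(x^*)-\sat(z)]$ by $1340L^2\theta^2K$. Averaging over $S_1$ with \eqref{eq:K} gives the claimed loss. Step~4 has at most $n$ iterations, so the running time is polynomial.
\end{proof}

\subsection{Hardness of MAX-$2$-SAT With Subset Advice}\label{sec:subhard}

As in \cite{AGR25}, our lower bounds rest on Gap-ETH. We need it for randomized algorithms.

\begin{conjecture}[Randomized Gap-ETH \cite{Din16,MR17}]
For some $\kappa_0,\gamma_0>0$, no randomized algorithm running in time $O(2^{\kappa_0n})$ distinguishes satisfiable $3$-CNF formulas on $n$ variables from those in which every assignment violates at least a $\gamma_0$ fraction of the clauses.
\end{conjecture}

By sampling clauses, one may assume that there are $O(n)$ of them. The standard L-reductions to graphs of maximum degree $3$ have linear size \cite{PY91,AK00}, which gives the following form.

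\begin{fact}\label{fact:gap}
Assuming Gap-ETH, there are $\kappa,\gamma\in(0,1)$ such that the following holds for both MAX-CUT and Minimum Vertex Cover on $N$-vertex graphs of maximum degree $3$. No randomized algorithm running in time $O(2^{\kappa N})$ finds, with probability at least $2/3$ on every input, a solution within an additive $\gamma N$ of the optimum.
\end{fact}

Fix $\eta=\kappa/2$. Our three reductions have a common shape.

\begin{definition}[Private Encoding]\label{def:enc}
Fix one of the two graph problems, an advice model, and $\epsilon$. A \emph{private encoding of size $W$} assigns to each $N$-vertex graph $G$ of maximum degree $3$, and each optimal solution $s$, a random pair $(\phi,x^*)$ with the following properties.
\begin{enumerate}
\item[(i)] The formula $\phi$ has polynomial size and at most $WN$ clauses, and $x^*$ is optimal for $\phi$.
\item[(ii)] A polynomial-time decoder maps $(G,\phi,x)$, for any assignment $x$, to a solution for $G$ within $\sat(x^*)-\sat(x)$ of the optimum.
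\item[(iii)] Call the pair consisting of $\phi$ and advice for $x^*$ the \emph{view}. There is a polynomial-time simulator that receives only $G$. Every randomized test that accepts the view with probability at least $1/2$ accepts the output of the simulator with probability at least $e^{-\eta N}/16$.
\end{enumerate}
\end{definition}

Our simulators draw from rational and Poisson distributions. Fair coins reproduce them in polynomial time up to statistical error $2^{-N^2}$, which does not affect the next proof.

\begin{lemma}\label{lem:enc}
Assume Gap-ETH. If a class of formulas admits a private encoding of size $W$, then every polynomial-time algorithm for that class has loss greater than $\gamma/(2W)$.
\end{lemma}

\begin{proof}
Suppose that the loss is at most $\gamma/(2W)$. By (i) and Markov's inequality, the algorithm run on the view returns $x$ with $\sat(x^*)-\sat(x)\le\gamma N$ with probability at least $1/2$. The decoder then returns a solution within $\gamma N$ of the optimum. By (iii), the same procedure, stopped at its polynomial time bound, succeeds on a simulated view with probability at least $e^{-\eta N}/16$. Repeat it $\lceil32e^{\eta N}\rceil$ times and keep the best feasible solution. This contradicts Fact~\ref{fact:gap}.
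\end{proof}

To verify (iii) we use $\rho(P\|Q)=\sum_\omega P(\omega)^2/Q(\omega)$, the exponential of the R\'enyi divergence of order $2$. It is multiplicative over independent coordinates. If a test accepts $P$ with probability $\pi$, then by Cauchy--Schwarz
\begin{equation}\label{eq:cs}
\Pr[\text{the test accepts }Q]\ge\pi^2/\rho(P\|Q).
\end{equation}
Also, let $Q$ be the average of at most three distributions $P_i$ that are pairwise within total variation distance $\tau$. Then $P_i\le3Q$, and so
\begin{equation}\label{eq:mix}
\rho(P_i\|Q)=1+\sum_\omega\frac{P_i(\omega)}{Q(\omega)}\big(P_i(\omega)-Q(\omega)\big)\le1+3\tau .
\end{equation}

\begin{theorem}[Hardness of MAX-$2$-SAT with subset advice]\label{thm:subhard}
Assuming Gap-ETH, there is $c>0$ such that for every $\epsilon\in(0,1)$, every polynomial-time algorithm for MAX-$2$-SAT with subset advice has loss at least $cq^2$. The same holds for MAX-CUT.
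\end{theorem}

The proof is in Appendix~\ref{app:subset}. It stores the side of a vertex as the sum of $D=\Theta(1/q)$ signs, where the sum is $\pm1$. The few hidden signs mask its value, and an edge between two such sums takes $O(D^2)$ clauses.

\section{Larger Loss With Label Advice}\label{sec:label}

A clause satisfied by $x^*$ is satisfied by $\tilde x$ with probability at least $1-\delta$. So returning the advice has loss at most $\delta=q/2$. In this section we ask when the advice can be improved upon, and by how much.

\subsection{MAX-$k$-SAT With Label Advice}\label{sec:labk}

For $u\ne v$, let $w_{uv}$ be the number of clauses that contain both variables. Put $w_{uu}=0$ and $d_u=\sum_vw_{uv}$, so that $\sum_ud_u\le k(k-1)m$. Let $z\oplus u$ be $z$ with variable $u$ flipped, and let $\Delta_u(z)=\sat(z\oplus u)-\sat(z)$. The mixed second difference of a clause in $u$ and $v$ lies in $\{-1,0,1\}$, and it vanishes unless the clause contains both variables. Hence
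\begin{equation}\label{eq:second}
|\Delta_u(z\oplus v)-\Delta_u(z)|\le w_{uv}\qquad(u\ne v).
\end{equation}

\begin{algorithm}[H]
\caption{MAX-$k$-SAT with label advice}\label{alg:lab}
\textbf{Input:} A $k$-CNF formula $\phi$ and label advice $\tilde x$.\\
\textbf{Initialize:} $z=\tilde x$ and $\lambda=\sqrt\delta/2$. The \emph{gain} of $u$ is $a_u=\Delta_u(z)-\lambda d_u$.
\begin{enumerate}
\item While some variable that has not yet been flipped has positive gain, flip such a variable of largest gain.
\item Return $z$.
\end{enumerate}
\end{algorithm}

The algorithm may flip variables that the advice had right. A wrong flip that blocks the repair of one error does no harm, because it gains at least as much as that repair would. Blocking two repairs requires two errors near the same variable, which is rare. The charge $\lambda d_u$ pays for many weak interactions.

\begin{theorem}[MAX-$k$-SAT with label advice]\label{thm:labk}
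Algorithm~\ref{alg:lab} runs in polynomial time and has loss at most $4k(k-1)\delta^{3/2}$. This holds even if the errors in the advice are only pairwise independent.
\end{theorem}

\begin{proof}
There are at most $n$ flips. Let $F$ be the set of errors in $\tilde x$, and let $w(F)$ be the sum of $w_{uv}$ over unordered pairs in $F$. Write $a^+=\max(a,0)$. With $T$ the set of variables flipped so far, consider the potential
\[
\Pi=\sat(z)+\sum_{v\in F\setminus T}a_v^+ .
\]
At the end, $\Pi=\sat(z)$. At the start, flipping the elements of $F$ one at a time and using \eqref{eq:second} shows that
\[
\Pi\ge\sat(\tilde x)+\sum_{v\in F}\big(\Delta_v(\tilde x)-\lambda d_v\big)\ge\sat(x^*)-w(F)-\lambda\sum_{v\in F}d_v .
\]

Consider a flip of $u$, with gain $a_u$. It raises $\sat(z)$ by $a_u+\lambda d_u$. It lowers each term $a_v^+$ with $v\ne u$ by at most $\min(w_{uv},a_u)$, by \eqref{eq:second} and because $a_v^+\le a_u$. There are two cases.
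\begin{itemize}
\item If $u\in F$, then its own term $a_u$ also disappears. So $\Pi$ falls by at most $\sum_{v\in F\setminus T}w_{uv}$. Over all such flips, this adds up to at most $w(F)$.
\item If $u\notin F$, use the bound $a_u$ for an element $v\in F$ that maximizes $w_{uv}$, and the bound $w_{uv}$ for the others. Then $\Pi$ falls by at most $r_u-\lambda d_u$, where $r_u=\sum_{v\in F}w_{uv}-\max_{v\in F}w_{uv}$, and $r_u=0$ if $F$ is empty.
\end{itemize}
Therefore
\[
\sat(x^*)-\sat(z)\le2w(F)+\lambda\sum_{v\in F}d_v+\sum_u(r_u-\lambda d_u)^+ .
\]
Put $X=\sum_{v\in F}w_{uv}$. Then
\[
r_u^2\le Xr_u\le X^2-\sum_{v\in F}w_{uv}^2=\sum_{v,v'\in F,\ v\ne v'}w_{uv}w_{uv'},
\]
so $\E[r_u^2]\le\delta^2d_u^2$. Variables with $d_u=0$ contribute nothing, and for the others $(r_u-\lambda d_u)^+\le r_u^2/(4\lambda d_u)$. Taking expectations,
\[
\E[\sat(x^*)-\sat(z)]\le\Big(\delta^2+\lambda\delta+\frac{\delta^2}{4\lambda}\Big)\sum_ud_u\le(\delta^2+\delta^{3/2})\,k(k-1)m .
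\]
The theorem follows from $m\le2\,\OPT$.
\end{proof}

\subsection{Hardness of MAX-SAT With Label Advice}\label{sec:labhard}

In contrast to Theorem~\ref{thm:sub}, the dependence on the width cannot be removed for label advice. A single $1$ among $\Theta(1/\delta)$ zeros is lost in the noise, and yet one wide clause can test for it.

\begin{theorem}[Hardness of MAX-SAT with label advice]\label{thm:labhard}
Assuming Gap-ETH, there is $c>0$ such that for every $\epsilon\in(0,1)$, every polynomial-time algorithm for MAX-SAT with label advice has loss at least $c\delta$.
\end{theorem}

\begin{proof}
We encode Minimum Vertex Cover. Let $D=\lceil1/(\eta\delta)\rceil$. Give each vertex $v$ a block of variables $x_{v,1},\dots,x_{v,D}$, with a unit clause $\bar x_{v,i}$ for each. For each edge, add the disjunction of the $2D$ variables of its endpoints. There are at most $(D+2)N$ clauses. Given a minimum vertex cover $s$, let $x^*$ have a single $1$, in an independent uniformly random position, in the block of each $v\in s$. Let it be $0$ elsewhere.

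Given $x$, the decoder takes the vertices whose block contains a $1$, and one endpoint of each edge whose clause is violated. This is a vertex cover of size at most the number of clauses that $x$ violates. Since $x^*$ violates exactly $|s|$ clauses, (i) and (ii) follow.

The simulator outputs $\phi$ and a noisy copy of the all-zero assignment. Let $P_0$ be its distribution on one block. For $v\notin s$ the true advice on the block has distribution $P_0$. For $v\in s$ it has a distribution $P_1$ with
\[
\frac{P_1(y)}{P_0(y)}=\frac1D\sum_{i=1}^Df(y_i),\qquad f(1)=\frac{1-\delta}{\delta},\quad f(0)=\frac{\delta}{1-\delta}.
\]
Under $P_0$ the terms are independent, with mean $1$ and second moment at most $1/\delta$. So $\rho(P_1\|P_0)\le1+1/(\delta D)\le e^\eta$, and \eqref{eq:cs} gives (iii). Apply Lemma~\ref{lem:enc} with $W=D+2=O(1/\delta)$.
\end{proof}

\subsection{Hardness of MAX-$2$-SAT With Label Advice}\label{sec:labhard2}

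Theorem~\ref{thm:subhard} gives a lower bound of $\Omega(\delta^2)$ here, because it spends $D^2$ clauses on the sum of a block of $D=\Theta(1/\delta)$ variables. With label advice we can spend fewer. We arrange the block as a cube of side about $D^{1/3}$ and constrain only the sums over its slices. This takes about $D^{1/3}\cdot(D^{2/3})^2=D^{5/3}$ clauses. An error disturbs one slice in each of the three directions, and these slices are independent. So an error looks like three unrelated disturbances, and this is enough to hide the side of a vertex of degree $3$. The proof is in Appendix~\ref{app:label}.

\begin{theorem}[Hardness of MAX-$2$-SAT with label advice]\label{thm:labhard2}
Assuming Gap-ETH, there is $c>0$ such that for every $\epsilon\in(0,1)$, every polynomial-time algorithm for MAX-$2$-SAT with label advice has loss at least $c\delta^{5/3}$.
\end{theorem}

Comparing Theorems~\ref{thm:labhard} and~\ref{thm:labhard2} with Theorems~\ref{thm:sub} and~\ref{thm:subk} gives the separation.

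\begin{corollary}[Separation of the advice models]
Assume Gap-ETH and let $\epsilon\to1$. The best polynomial-time loss with label advice exceeds the best polynomial-time loss with subset advice by a factor of $\Omega(q^{-1/3})$ for MAX-$k$-SAT, for every fixed $k\ge2$. For MAX-SAT the factor is $\Omega(q^{-1}/\log^2(1/q))$.
\end{corollary}

\section{Discussion}

When the advice is nearly perfect, a predictor that abstains is worth much more than one that guesses. For MAX-SAT, an erasure rate of $q$ costs about as much as an error rate of $q^2$, up to logarithmic factors. Moreover, assuming Gap-ETH, no fixed $\epsilon<1$ yields an approximation scheme in either model, even for MAX-CUT.

Two gaps remain. We do not know whether the factor $\log^2(1/q)$ in Theorem~\ref{thm:sub} can be removed, and we do not know the exact exponent for MAX-$k$-SAT with label advice. Our hard instances are unsatisfiable and have many optimal assignments, and the reductions use the requirement that an algorithm work for each of them. It would be interesting to determine the loss for satisfiable formulas of unbounded width, and for instances with a unique optimum.

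\appendix

\section{Omitted Proofs From Section~\ref{sec:subset}}\label{app:subset}

\begin{proof}[Proof of Lemma~\ref{lem:weights}]
For each variable $u$ that occurs in $\psi$, put
\[
\nu_u=\negocc(u)+\frac1n,\qquad g_u=p_u\sum_{C\ni x_u}e^{p(C)},
\]
where the sum is over the clauses in which $u$ occurs positively. There are at least $\max(1,\negocc(u))\ge\nu_u/2$ such clauses, so $g_u\ge p_u\nu_u/2$. By the first inequality in \eqref{eq:neg}, $\sum_u\nu_u\le1+\sum_Cj_C\le K$. We first find weights with
\begin{equation}\label{eq:balanced}
\nu_u/9\le g_u\le9\nu_u\qquad\text{for all }u .
\end{equation}

Start from $p_u=1/(2n)$. Estimating each $g_u$ to constant relative accuracy, we can either certify \eqref{eq:balanced}, or find $u$ with $g_u<\nu_u/8$, or find $u$ with $g_u>8\nu_u$. In the second case we double $p_u$, and in the third we halve it. Doubling happens only when $p_u<1/4$, so all weights stay at most $1/2$. Hence the potential
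\[
\Psi=\sum_{C\in\psi}e^{p(C)}+\sum_u\nu_u\ln\frac1{p_u}
\]
is nonnegative. Initially it is at most $2m+(mn+1)\ln(2n)$.

A doubling raises the first sum by $(e^{p_u}-1)g_u/p_u\le2g_u<\nu_u/4$, and lowers the second by $\nu_u\ln2$. A halving lowers the first sum by $(1-e^{-p_u/2})g_u/p_u\ge g_u/4>2\nu_u$, and raises the second by $\nu_u\ln2$. So each step lowers $\Psi$ by at least $0.4\nu_u\ge0.4/n$. The process stops after polynomially many steps, and the weights have polynomially many bits.

By \eqref{eq:balanced}, $\sum_Cp(C)e^{p(C)}=\sum_ug_u\le9K$, which is the first claim. For all $j,p\ge0$ we have $je^p\le4pe^p+je^{j/4}$, as one sees by considering $p\ge j/4$ and $p<j/4$ separately. A clause $C$ has at most $j_C$ positive literals on variables of $M$. Thus
\[
\sum_{t\in M}\frac{\nu_t}{p_t}\le9\sum_{t\in M}\sum_{C\ni x_t}e^{p(C)}\le9\sum_{C\in\psi}j_Ce^{p(C)}\le9(36K+K)=333K .\qedhere
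\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:subhard}]
We encode MAX-CUT on $G=(V,E)$, writing cuts as $\pm1$ vectors. Let $D=2a+1$ be the least odd integer with $D\ge144/(\eta^2q)$.

\emph{The instance.} Form a multigraph $G'$ by replacing each vertex with a block of $D$ vertices. Join each pair inside a block by three parallel edges. For each $uv\in E$, join the blocks of $u$ and $v$ by a complete bipartite graph. Then $G'$ has at most $3D^2N$ edges. Let $\phi$ have the clauses $(x_i\lor x_j)$ and $(\bar x_i\lor\bar x_j)$ for each edge $ij$ of $G'$, so that $\sat$ and $\cut_{G'}$ differ by a constant. Given a maximum cut $s$ of $G$, choose the blocks of $x^*$ independently, with the block of $v$ uniform among the sign vectors that add up to $s_v$.

\emph{The decoder.} For a cut $x$ of $G'$, let $X_v$ be the sum of the block of $v$. This is an odd integer, and the decoder outputs $s'_v=\operatorname{sign}(X_v)$. Up to an additive constant, $\cut_{G'}(x)$ equals $-J/2$, where
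\[
J=\sum_{uv\in E}X_uX_v+\frac32\sum_{v\in V}(X_v^2-1).
\]
For each edge,
\[
|X_uX_v-s'_us'_v|=|X_uX_v|-1\le\tfrac12(X_u^2-1)+\tfrac12(X_v^2-1).
\]
Since the degrees are at most $3$, we get $J\ge\sum_{uv\in E}s'_us'_v=|E|-2\,\cut_G(s')$, with equality if every $X_v$ is $\pm1$. So $\cut_{G'}(x)\le\cut_G(s')+\Gamma$ for a constant $\Gamma$, with equality at $x=x^*$. This proves (i) and (ii) with $W=6D^2$.

\emph{The simulator.} Let $P_+$ and $P_-$ be the distributions of the advice on one block when its sum is $+1$ and $-1$. Under $P_+$, the numbers of hidden plus and minus signs are independent, with laws $I\sim\Bin(a+1,q)$ and $Z\sim\Bin(a,q)$. Since $\binom{D}{a}=\binom{D}{a+1}$, the likelihood ratio $P_-/P_+$ at the observed advice is
\[
\binom{I+Z}{I-1}\Big/\binom{I+Z}{I}=\frac{I}{Z+1}.
\]
The total variation distance between $P_+$ and $P_-$ is therefore $\tau=\E\big[(Z+1-I)^+/(Z+1)\big]$. We have
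\begin{align*}
\E\big[(Z+1-I)^2\big]&=Dq(1-q)+(1-q)^2\le2Dq,\\
\E\big[(Z+1)^{-2}\big]&\le\E\Big[\frac{2}{(Z+1)(Z+2)}\Big]\le\frac{2}{(a+1)(a+2)q^2}\le\frac{8}{(Dq)^2}.
\end{align*}
By Cauchy--Schwarz, $\tau\le4/\sqrt{Dq}\le\eta/3$. The simulator outputs $\phi$ and draws the advice on each block independently from $(P_++P_-)/2$. By \eqref{eq:mix}, the value of $\rho$ between the view and the simulation is at most $(1+\eta)^N$. So \eqref{eq:cs} gives (iii).

Lemma~\ref{lem:enc} now gives loss at least $\gamma/(12D^2)=\Omega(q^2)$. Its proof applies equally to an algorithm for MAX-CUT run on $G'$.
\end{proof}

\section{Omitted Proofs From Section~\ref{sec:label}}\label{app:label}

\begin{proof}[Proof of Theorem~\ref{thm:labhard2}]
Fix the constants $a_0=450/\eta^2$ and $\mu=\lceil1120a_0/\eta\rceil$. If $\delta>1/\mu$, then $\delta^2=\Omega(\delta^{5/3})$, and the claim follows from Theorem~\ref{thm:subhard}. So assume $\delta\le1/\mu$, and let $\ell=\lceil(a_0/(\mu\delta))^{1/3}\rceil$. Then
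\begin{equation}\label{eq:ell}
a_0\le\mu\ell^3\delta\le8a_0 .
\end{equation}
We encode MAX-CUT on $G=(V,E)$, now writing cuts as vectors in $\{0,1\}^V$.

\medskip
\emph{The instance.} There is a block of variables for each vertex and each edge, so there are at most $5N/2$ blocks. A block has $\mu$ variables of each \emph{type} $(i_1,i_2,i_3)\in[\ell]^3$. We define a matrix $A$ with a column for each variable and a row for each pair $(e,i)\in E\times[\ell]$. Write $\one_{e,i}$ for the unit vectors. The column of a variable of type $(i_1,i_2,i_3)$ is
\begin{itemize}
\item $\sum_{j=1}^r\one_{e_j,i_j}$ in the block of a vertex with incident edges $e_1,\dots,e_r$, where $r\le3$;
\item $\one_{e,i_1}+\one_{e,i_2}$ in the block of an edge $e$.
\end{itemize}
The matrix has at most $3N\ell/2$ rows, and each row adds up to $4\mu\ell^2$.

Let $b$ be an integer vector with $\|b\|_\infty\le4\mu\ell^2$. On $\{0,1\}$-vectors, $\|Ax-b\|_2^2$ is a multilinear polynomial of degree $2$ with integer coefficients. Its quadratic coefficients are nonnegative. The absolute values of its nonconstant coefficients add up to at most $\frac32N\ell\cdot3(4\mu\ell^2)^2=72\mu^2\ell^5N$. Replace each copy of $x_ux_v$, $x_u$ or $-x_u$ by the clause $(\bar x_u\lor\bar x_v)$, $(\bar x_u)$ or $(x_u)$, respectively. This gives a $2$-CNF formula $\phi_b$ with at most $WN$ clauses, where
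\[
W=72\mu^2\ell^5=O(\delta^{-5/3}).
\]
The number of clauses that $x$ violates is $\|Ax-b\|_2^2$ plus a constant. The vector $b$ can be read off from $\phi_b$, since a variable with column $2\cdot\one_{e,i}$ has linear coefficient $4-4b_{e,i}$.

Let $s$ be a maximum cut. Choose $x^*$ uniformly from all assignments. Independently, choose a uniform $i_e\in[\ell]$ for each edge that $s$ leaves uncut, and put
\[
\zeta=\sum_{e\text{ uncut}}\one_{e,i_e},\qquad b=Ax^*-\zeta,\qquad\phi=\phi_b .
\]
Then $\|b\|_\infty\le4\mu\ell^2$, and $\|Ax^*-b\|_2^2$ is the number of edges that $s$ leaves uncut.

\medskip
\emph{The decoder.} Let $|x|_v$ be the number of ones in the block of $v$, and let $b_e=\sum_ib_{e,i}$. For $e=uv$,
\begin{equation}\label{eq:parity}
\sum_i(Ax-b)_{e,i}\equiv|x|_u+|x|_v+b_e\pmod2 .
\end{equation}
The decoder finds $o\in\{0,1\}^V$ with $o_u+o_v\equiv b_e+1\pmod 2$ for all $e=uv$. Applying \eqref{eq:parity} to $x^*$ shows that $o_v=(|x^*|_v+s_v)\bmod2$ is one solution, and any solution will do. Given $x$, the decoder outputs $s'_v=(|x|_v+o_v)\bmod2$.

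If $s'$ leaves $e$ uncut, then the sum in \eqref{eq:parity} is odd, so the rows of $e$ contribute at least $1$ to $\|Ax-b\|_2^2$. Hence $s'$ leaves at most $\|Ax-b\|_2^2$ edges uncut. This shows that $x^*$ is optimal, and proves (i) and (ii).

\medskip
\emph{A hybrid distribution.} The view is a function of $\tilde x$ and of the vector
\[
A\tilde x-b=A(\tilde x-x^*)+\zeta .
\]
We extend this function to all arguments by declaring failure when $\|b\|_\infty>4\mu\ell^2$.

Since $x^*$ is uniform, $\tilde x$ is uniform and independent of the set of errors. Call an error \emph{positive} if $\tilde x$ is $1$ there, and \emph{negative} otherwise. Consider the $\mu$ variables of one type in one block, and suppose that $\tilde x$ has $a$ ones among them. The numbers of positive and negative errors among them are independent, with laws $\Bin(a,\delta)$ and $\Bin(\mu-a,\delta)$. These counts, over all types and blocks, determine $A(\tilde x-x^*)$. The \emph{hybrid} view is obtained by replacing all counts with independent $\Poi(\omega)$ variables, where $\omega=\mu\delta/2$, that are also independent of $\tilde x$ and $\zeta$.

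We have $\binom aj\le a^j/j!$, and $(1-\delta)^{-2}\le1+3\delta$ since $\delta\le1/10$. Therefore
\begin{align*}
\rho\big(\Bin(a,\delta)\,\|\,\Poi(\omega)\big)
&=\sum_j\binom aj^2\delta^{2j}(1-\delta)^{2(a-j)}\,\frac{e^\omega j!}{\omega^j}\\
&\le\exp\Big(\omega-2a\delta+\frac{a^2\delta^2(1+3\delta)}{\omega}\Big)
\le\exp\Big(\frac{2\delta(a-\mu/2)^2}{\mu}+6\mu\delta^2\Big).
\end{align*}
The same bound holds with $\mu-a$ in place of $a$. Now $a\sim\Bin(\mu,1/2)$, so $Y=4\delta(a-\mu/2)^2/\mu$ lies in $[0,1]$ and has mean $\delta$. This gives $\E[e^Y]\le1+2\delta$. Each type in each block thus contributes a factor of at most $\exp(2\delta+12\mu\delta^2)\le e^{14\delta}$ to the value of $\rho$ between the real and hybrid laws of $(\tilde x,\zeta,\text{counts})$. By \eqref{eq:ell}, that value is at most
\begin{equation}\label{eq:step1}
\exp\big(\tfrac52N\ell^3\cdot14\delta\big)\le\exp(280a_0N/\mu)\le e^{\eta N/4}.
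\end{equation}

\medskip
\emph{The simulator.} In the hybrid, the numbers $n_B$ of positive errors in the blocks $B$ are independent $\Poi(\beta)$ variables, where $\beta=\ell^3\omega\ge a_0/2$. Given these numbers, the types of the positive errors are independent and uniform in $[\ell]^3$. So all their coordinates are independent and uniform in $[\ell]$, as are the indices $i_e$ in $\zeta$.

Consequently, the sum of $\zeta$ and the columns of the positive errors can be generated as follows. Independently for each edge $e=uv$, add $t_e$ independent uniform vectors from $\{\one_{e,1},\dots,\one_{e,\ell}\}$, where
\[
t_e=n_u+n_v+2n_e+(1-s_u-s_v+2s_us_v).
\]
The expression in parentheses is the indicator that $e$ is uncut. Put $n'_v=n_v-s_v$ and $n'_e=n_e+s_us_v$. Then
\[
t_e=1+n'_u+n'_v+2n'_e ,
\]
in which $s$ no longer appears. The vector $\tilde x$ and the negative errors are independent of all this, and their law does not depend on $s$. Hence the hybrid view is obtained from the independent variables $n'_B$ by a randomized map that depends only on $G$.

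The simulator draws each $n'_B$ independently from the average of the laws of $\Poi(\beta)-1$, $\Poi(\beta)$ and $\Poi(\beta)+1$. It then applies the same map, and fails if some $t_e$ is negative. The likelihood ratio of $\Poi(\beta)+1$ to $\Poi(\beta)$ at $j$ is $j/\beta$. So their total variation distance is $\frac12\E|\Poi(\beta)/\beta-1|\le1/(2\sqrt\beta)$, and the three laws are pairwise within $1/\sqrt\beta$. By \eqref{eq:mix}, the value of $\rho$ between the hybrid and simulated laws of $(n'_B)_B$ is at most
\begin{equation}\label{eq:step2}
\big(1+3/\sqrt\beta\big)^{5N/2}\le e^{\eta N/2},
\end{equation}
since $\sqrt\beta\ge15/\eta$.

Finally, let a test accept the view with probability at least $1/2$. By \eqref{eq:cs} and \eqref{eq:step1}, it accepts the hybrid with probability at least $e^{-\eta N/4}/4$. By \eqref{eq:cs} and \eqref{eq:step2}, it accepts the simulation with probability at least $e^{-\eta N}/16$. This proves (iii), and Lemma~\ref{lem:enc} gives loss at least $\gamma/(2W)=\Omega(\delta^{5/3})$.
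\end{proof}

\end{document}
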